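\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\calW}{\mathcal W}
\newcommand{\calU}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[A Crouzeix inequality for slowly varying matrices]{A Crouzeix inequality for products of functions of slowly varying matrices, with an application to Runge--Kutta methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_1,\ldots,A_N$ be matrices with numerical ranges in a bounded convex domain $\Omega$ with smooth boundary. Let $F_1,\ldots,F_N$ be analytic, possibly matrix-valued, functions bounded by $1$ on $\Omega$. Crouzeix's inequality, applied to each factor, bounds the norm of $F_N(A_N)\cdots F_1(A_1)$ by $2^N$. We prove the bound $C\exp(C\sum_j\|A_{j+1}-A_j\|^\gamma)$ for every $0<\gamma<1/2$, where $C$ depends only on $\Omega$ and $\gamma$. This bound is false for $\gamma>1/2$, and it is false for polygons. The proof shows that the similarity behind a Crouzeix-type inequality can be chosen H\"older continuous in the matrix, uniformly in the dimension. As an application, explicit Runge--Kutta methods with steps at most $h$ are stable for $u'=L(t)u$ on $[0,1]$ under two conditions: the numerical range of $hL(t)$ stays in a smooth convex part of the stability region with $0$ on its boundary, and $hL$ has a uniformly bounded and Lipschitz derivative. For Euler's method no lower H\"older regularity suffices.
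\end{abstract}

\maketitle

\section{Introduction}

Write $W(A)=\{v^*Av:\|v\|=1\}$ for the numerical range of $A\in\C^{n\times n}$, with $\|\cdot\|$ the Euclidean or spectral norm. Suppose that $W(A)$ lies in a domain $\Omega$ on which a scalar or matrix-valued function $F$ is analytic. Then
\begin{equation}\label{eq:crouzeix}
 \|F(A)\|\le K\|F\|_\Omega,\qquad \|F\|_\Omega:=\sup_{z\in\Omega}\|F(z)\|,
\end{equation}
where $F(A)$ is formed entry by entry. The constant $K=1+\sqrt2$ is due to Crouzeix and Palencia~\cite{CP}; see~\cite[Sec.~2]{CK} for the matrix-valued case. The optimal constant $K=2$ was recently obtained in~\cite{Jin,LS} for scalar functions and in~\cite{OpenAI} for matrix-valued functions.

Crouzeix and Kressner~\cite{CK} carried~\eqref{eq:crouzeix} over to functions of $N$ matrices, defined through Kronecker products. Their constant is $K^N$, and they showed that it has to grow exponentially. The same growth occurs for ordinary products
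\[
 F_N(A_N)\cdots F_2(A_2)F_1(A_1).
\]
Indeed, let $F_j(z)=z$ and let $A_j$ alternate between $\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$ and its transpose. Each numerical range is the closed unit disc, and the product has norm $2^N$. If all $A_j$ are equal, however, the product is a function of one matrix and the constant is $2$. This work is concerned with what happens in between, when the $A_j$ vary slowly. Such products arise whenever a non-autonomous linear system is discretized in time.

Let $\Omega$ be a bounded convex domain with $C^\infty$ boundary that contains every $W(A_j)$. Our main result (Theorem~\ref{thm:main}) is that, for every $0<\gamma<1/2$,
\begin{equation}\label{eq:main}
 \|F_N(A_N)\cdots F_1(A_1)\|\le C\exp\Big(C\sum_{j=1}^{N-1}\|A_{j+1}-A_j\|^\gamma\Big)\prod_{j=1}^N\|F_j\|_\Omega .
\end{equation}
The constant $C$ depends on $\Omega$ and $\gamma$, but not on $n$, $N$ or the functions. The matrices need not commute. No derivative of $F_j$ enters, so~\eqref{eq:main} applies even when $F_j(A_j)$ and $F_j(A_{j+1})$ are far apart. The inequality fails for every $\gamma>1/2$, already for $n=2$. It fails for every $\gamma>0$ if $\Omega$ is a polygon.

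More can be said when $A_j=A(t_j)$, $0\le t_1\le\cdots\le t_N\le1$, for a family $A(t)$ with numerical ranges in $\Omega$ and H\"older regularity $0<s\le2$. Here $s=1$ means that $A$ is Lipschitz and $s=2$ means that $A'$ is Lipschitz. For functions bounded by $1$ on $\Omega$, Section~\ref{sec:smooth} gives the bounds
\begin{align}
 &\exp\big(CN^{1-s/2}\log^3N\big) &&\text{for arbitrary $F_j$ and $t_j$,}\label{eq:introA}\\
 &\exp\big(CN^{(2-s)/(2+s)}\big) &&\text{for $F_j=f$ and $t_j=(j-1)/N$.}\label{eq:introB}
\end{align}
In both, $C$ depends on the H\"older constant but not on $n$. In~\eqref{eq:introB}, $f$ is a fixed scalar function, analytic near $\overline\Omega$, on which $C$ also depends. In particular, the products in~\eqref{eq:introB} stay bounded for $s=2$. Section~\ref{sec:lower} shows that both powers of $N$ are optimal, and that on the disc the products in~\eqref{eq:introA} can be unbounded even for $s=2$. Section~\ref{sec:rk} applies the results to Runge--Kutta methods with variable steps.

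We do not decide whether~\eqref{eq:main} holds for $\gamma=1/2$, or whether its leading constant can be taken equal to $2$. We also do not determine the best logarithmic factor in~\eqref{eq:introA}.

\subsubsection*{Related work}
By Paulsen's theorem~\cite{Paulsen}, the matrix-valued form of~\eqref{eq:crouzeix} says that a conformal image of $A$ is similar to a contraction. The results in~\cite{OpenAI,PT} control the condition number of this similarity for each single matrix. What~\eqref{eq:main} requires is control of its dependence on $A$, for which we know of no earlier dimension-free result. The estimate for Fr\'echet derivatives in~\cite[Sec.~5]{CK} compares functions of nearby matrices, but it involves $f'$. Classical results on slowly varying systems, such as~\cite{Desoer}, assume that the spectra of the factors keep a fixed distance from the unit circle.

Tadmor~\cite{Tadmor} derived from~\eqref{eq:crouzeix} the stability of Runge--Kutta methods for autonomous systems of any size. He suggested treating time dependence by freezing the coefficients~\cite[Remark~1.1]{Tadmor}. For $s\ge1$, freezing on blocks of $\sqrt N$ steps gives $\exp(C\sqrt N)$ in place of~\eqref{eq:introB}. Energy estimates for non-autonomous problems, under step restrictions in terms of $\|L(t)\|$, are studied in~\cite{RK,SS}.

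Several of our tools are classical. Section~\ref{sec:metric} combines the positivity of the double layer potential~\cite{DD} with the inequality that characterizes $\rho$-contractions~\cite{OA}; related arguments appear in~\cite{DEY,PS}. It then uses the variational solution of the Riccati equation~\cite{Willems}. The cutoff in Theorem~\ref{thm:holder} is the IMS localization~\cite{CFKS}. The averaging in Theorem~\ref{thm:steps} is modelled on the sharp G\aa rding inequality of Lax and Nirenberg~\cite{LN}, and the scaling used there is familiar from its versions for rough symbols~\cite{Tataru}. The main new step is the growth estimate of Lemma~\ref{lem:growth}, from which the continuity of the similarity follows.

\section{An inner product adapted to the numerical range}\label{sec:metric}

Unless stated otherwise, $\Omega$ is a bounded convex domain with $C^\infty$ boundary. We set
\[
 \calW=\{A\in\C^{n\times n}:W(A)\subset\Omega\}.
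\]
This set is open, convex, and bounded uniformly in $n$. The letter $C$ denotes constants that may change from line to line and never depend on $n$. In this section and the next they depend only on $\Omega$, unless indicated. Inequalities between Hermitian matrices refer to the positive semidefinite order, and $\re B=(B+B^*)/2$.

Fix a conformal map $\phi$ of $\Omega$ onto the unit disc $\D$ and let $z_0=\phi^{-1}(0)$. By the Kellogg--Warschawski theorem~\cite[Ch.~3]{Pommerenke}, $\phi$ extends to a $C^\infty$ diffeomorphism of the closures. For $A\in\calW$ we always write
\[
 T=\phi(A).
\]
The eigenvalues of $T$ lie in $\D$, and $\|T^k\|\le K$ for all $k$ by~\eqref{eq:crouzeix}. The value $K=1+\sqrt2$ suffices for everything below.

\begin{lemma}\label{lem:basic}
The first two Fr\'echet derivatives of $A\mapsto\phi(A)$ are bounded by $C$ on $\calW$, with respect to the spectral norm. Moreover, there is $c_0=c_0(\Omega)\ge1$ such that
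\begin{equation}\label{eq:pos}
 c_0\|y_0\|^2+\sum_{k\ge0}\big(\|y_k\|^2-\|Ty_k\|^2+c_0\|y_{k+1}-Ty_k\|^2\big)\ge0
\end{equation}
for all $A\in\calW$ and all square summable sequences $(y_k)_{k\ge0}$ in $\C^n$.
\end{lemma}

\begin{proof}
Extend $\phi$ to a compactly supported $C^\infty$ function on $\C$. Since $\bar\partial\phi$ vanishes on $\Omega$, we have $|\bar\partial\phi(\zeta)|\le C\dist(\zeta,\Omega)^3$. As in~\cite{Dynkin}, the Cauchy--Green formula gives
\[
 \phi(A)=-\frac1\pi\int_{\C\setminus\overline\Omega}\bar\partial\phi(\zeta)\,(\zeta I-A)^{-1}\dd m(\zeta),
\]
where $m$ is the area measure. The first claim follows by differentiating under the integral and using $\|(\zeta I-A)^{-1}\|\le1/\dist(\zeta,\Omega)$.

Now let $\sigma\in\partial\Omega$ have outward unit normal $\nu$, and put $\zeta=\phi(\sigma)$. Then $\zeta/\phi'(\sigma)=\nu/|\phi'(\sigma)|$, and hence
\[
 \frac1{1-\bar\zeta\phi(z)}=\frac{\zeta}{\phi(\sigma)-\phi(z)}=\frac1{|\phi'(\sigma)|}\,\frac{\nu}{\sigma-z}+r_\sigma(z).
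\]
Here $\|r_\sigma\|_\Omega\le C$, by Taylor's formula and because $\phi$ is bi-Lipschitz. By convexity $\re[\bar\nu(\sigma I-A)]\ge0$, which implies $\re[\nu(\sigma I-A)^{-1}]\ge0$. Applying~\eqref{eq:crouzeix} to $r_\sigma$, we find that $B=I-\bar\zeta T$ satisfies $\re B^{-1}\ge-CI$. With $c_0=2C+1$, it follows that
\[
 I-T^*T=B^*(2\re B^{-1}-I)B\ge-c_0B^*B .
\]
Evaluate these forms at the vector $\sum_ky_k\bar\zeta^k$ and integrate over $|\zeta|=1$. Parseval's identity gives~\eqref{eq:pos}.
\end{proof}

Let $c\ge2c_0$ be a parameter. For $w\in\C^n$ and a square summable sequence $y$, define
\[
 J_A(w,y)=c\|y_0-w\|^2+\sum_{k\ge0}\big(\|y_k\|^2-\|Ty_k\|^2+c\|y_{k+1}-Ty_k\|^2\big).
\]
By~\eqref{eq:pos},
\begin{equation}\label{eq:coercive}
 J_A(0,y)\ge(c-c_0)\Big(\|y_0\|^2+\sum_{k\ge0}\|y_{k+1}-Ty_k\|^2\Big).
\end{equation}
As the spectral radius of $T$ is less than $1$, the right-hand side is the square of an equivalent norm on $\ell^2$. Therefore $J_A(w,\cdot)$ has a unique minimizer, which depends linearly on $w$. We define Hermitian matrices $X=X_c(A)$ and $H=H_c(A)$ by
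\[
 w^*Xw=\min_yJ_A(w,y),\qquad H=I-X .
\]

\begin{lemma}\label{lem:riccati}
The matrix $H$ satisfies
\begin{equation}\label{eq:H}
 \frac1{c+1}I\le H\le(1+2c_0)I,\qquad H-T^*HT\ge\frac1{2c}X^2 .
\end{equation}
The matrix $V=I-T^*HT$ satisfies $V\ge-c_0I$, and for all $w,u\in\C^n$,
\begin{equation}\label{eq:square}
 c\|u\|^2+(w+u)^*V(w+u)=w^*Xw+v^*(cI+V)v,\qquad v=u+Xw/c .
\end{equation}
The minimizer of $J_A(w,\cdot)$ is given by
\begin{equation}\label{eq:optimal}
 w_0=w,\qquad u_k=-Xw_k/c,\qquad y_k=w_k+u_k,\qquad w_{k+1}=Ty_k .
\end{equation}
\end{lemma}

\begin{proof}
The series in the definition of $J_A$ equals
\[
 \|y_0\|^2-\|Ty_0\|^2+J_A\big(Ty_0,(y_{k+1})_{k\ge0}\big).
\]
Its minimum for fixed $y_0$ is thus $y_0^*Vy_0$. This minimum is at least $-c_0\|y_0\|^2$ by~\eqref{eq:pos}. It is at most $\|y_0\|^2$, as the choice $y_k=T^ky_0$ shows. So $-c_0I\le V\le I$ and
\[
 w^*Xw=\min_{y_0}\big(c\|y_0-w\|^2+y_0^*Vy_0\big).
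\]
Completing the square gives $X=cV(cI+V)^{-1}$ and~\eqref{eq:square}. Induction then gives~\eqref{eq:optimal}. The bounds on $V$ imply $-2c_0I\le X\le\frac c{c+1}I$. Finally,
\[
 H-T^*HT=V-X=X^2(cI-X)^{-1}\ge X^2/(2c).\qedhere
\]
\end{proof}

In particular, $T$ is a contraction for the inner product defined by $H$.

\section{Norm estimate for products of matrix functions}\label{sec:main}

The sensitivity of $H_c(A)$ to changes of $A$ is governed by the size of the minimizer~\eqref{eq:optimal}. Although the minimizer tends to zero for each $A$, it does not do so uniformly on $\calW$. We show that it grows at most like a small power of $k$ when $c$ is large. The idea is to compare two values of the parameter. Set
\[
 c_1=2c_0,\qquad b=c_1^2(c_1+1).
\]
In what follows, the constants $C$ do not depend on $c$.

\begin{lemma}\label{lem:growth}
For $c\ge2b$, the minimizer~\eqref{eq:optimal} satisfies
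\[
 \|y_k\|^2\le C(k+1)^{b/c}\|w\|^2,\qquad k\ge0 .
\]
\end{lemma}

\begin{proof}
Let $X_1,H_1,V_1$ be the matrices belonging to the parameter $c_1$. Put
\[
 E_k=w_k^*H_1w_k,\qquad \Delta_k=w_k^*(X-X_1)w_k,\qquad v_k=u_k+X_1w_k/c_1,
\]
and $\rho_k=v_k^*(c_1I+V_1)v_k$. Lemma~\ref{lem:riccati} gives $\|w_k\|^2\le(c_1+1)E_k$ and $\rho_k\ge\|v_k\|^2$. Since $J_A$ increases with $c$, we also have $\Delta_k\ge0$.

The identity~\eqref{eq:square} at $(w_k,u_k)$, for the parameters $c_1$ and $c$, reads
\begin{align*}
 c_1\|u_k\|^2+\|y_k\|^2-w_{k+1}^*H_1w_{k+1}&=w_k^*X_1w_k+\rho_k,\\
 c\|u_k\|^2+\|y_k\|^2-w_{k+1}^*Hw_{k+1}&=w_k^*Xw_k .
\end{align*}
Subtracting the first line from the second gives
\begin{equation}\label{eq:Delta}
 \Delta_k-\Delta_{k+1}=(c-c_1)\|u_k\|^2+\rho_k\ge\frac c2\|u_k\|^2+\|v_k\|^2 .
\end{equation}
The first line alone gives
\begin{align}
 E_{k+1}-E_k&=2\re(w_k^*u_k)+(c_1+1)\|u_k\|^2-\rho_k\notag\\
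 &\le-\frac2c\Delta_k+\frac{2c_1}c\|v_k-u_k\|\,\|w_k\|+(c_1+1)\|u_k\|^2 .\label{eq:E}
\end{align}
Here we used $c\,w_k^*u_k=-\Delta_k-w_k^*X_1w_k$ and $X_1w_k=c_1(v_k-u_k)$.

Consider
\[
 \Psi_k=E_k+\frac2c(k+c_1+1)\Delta_k ,
\]
whose increments are
\[
 \Psi_{k+1}-\Psi_k=E_{k+1}-E_k+\frac2c\Delta_k-\frac2c\big[(k+1)+(c_1+1)\big](\Delta_k-\Delta_{k+1}).
\]
Insert~\eqref{eq:Delta} and~\eqref{eq:E}. The terms $\frac2c\Delta_k$ cancel, and the summand $c_1+1$ in the bracket absorbs the last term of~\eqref{eq:E}. Since $c\ge2$ and $\|v_k-u_k\|^2\le2\|u_k\|^2+2\|v_k\|^2$, we are left with
\begin{align*}
 \Psi_{k+1}-\Psi_k&\le\frac1c\Big(2c_1\|v_k-u_k\|\,\|w_k\|-(k+1)\|v_k-u_k\|^2\Big)\\
 &\le\frac{c_1^2\|w_k\|^2}{c(k+1)}\le\frac{b}{c(k+1)}\Psi_k .
\end{align*}
Thus $\Psi_k\le e\,(k+1)^{b/c}\Psi_0$. The claim follows because $\Psi_0\le C\|w\|^2$ and $\|y_k\|\le2\|w_k\|$.
\end{proof}

\begin{theorem}\label{thm:holder}
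Let $c\ge2b$ and $\gamma_c=\frac12(1-b/c)$. For all $A,B\in\calW$,
\begin{equation}\label{eq:holder}
 \|H_c(A)-H_c(B)\|\le Cc\,\|A-B\|^{\gamma_c}.
\end{equation}
Moreover, for all $A,A_+,A_-\in\calW$,
\begin{equation}\label{eq:concave}
 X_c(A_+)+X_c(A_-)-2X_c(A)\le Cc\,\eta^{\gamma_c}I,
\end{equation}
where $\eta=\|A_++A_--2A\|+\|A_+-A\|^2+\|A_--A\|^2$.
\end{theorem}

\begin{proof}
We first prove~\eqref{eq:concave}, assuming $\eta>0$. Let $\|w\|=1$ and let $y$ minimize $J_A(w,\cdot)$. For an integer $\ell\ge1$, split $y$ into
\[
 y_k'=y_k\cos\theta_k,\qquad y_k''=y_k\sin\theta_k,\qquad \theta_k=\frac\pi2\min\{k/\ell,1\}.
\]
Note that $y_0'=y_0$ and $y_0''=0$. Expanding the squares gives
\begin{multline*}
 J_A(w,y')+J_A(0,y'')-J_A(w,y)\\
 =2c\sum_{k=0}^{\ell-1}\big(1-\cos(\theta_{k+1}-\theta_k)\big)\re(y_{k+1}^*Ty_k).
\end{multline*}
By Lemma~\ref{lem:growth}, $\sum_{k\le\ell}\|y_k\|^2\le C\ell^{1+b/c}$. By~\eqref{eq:coercive}, $J_A(0,y'')\ge0$. Hence
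\[
 J_A(w,y')\le w^*X_c(A)w+Cc\,\ell^{-1+b/c}.
\]

Now keep $w$ and $y'$ fixed. By Lemma~\ref{lem:basic}, the first two derivatives of $B\mapsto J_B(w,y')$ are bounded on the convex set $\calW$ by $Cc\sum_k\|y_k'\|^2\le Cc\,\ell^{1+b/c}$. Taylor's formula yields
\begin{align*}
 w^*\big(X_c(A_+)+X_c(A_-)\big)w&\le J_{A_+}(w,y')+J_{A_-}(w,y')\\
 &\le2w^*X_c(A)w+Cc\big(\ell^{-1+b/c}+\eta\,\ell^{1+b/c}\big).
\end{align*}
Since $\eta\le C$, the choice $\ell=\lceil\eta^{-1/2}\rceil$ proves~\eqref{eq:concave}.

Taking $A_+=A_-=B$ gives $X_c(B)-X_c(A)\le Cc\|A-B\|^{\gamma_c}I$. Exchanging $A$ and $B$ completes the proof of~\eqref{eq:holder}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded convex domain with $C^\infty$ boundary and let $0<\gamma<1/2$. There is a constant $C=C(\Omega,\gamma)$ such that~\eqref{eq:main} holds for all $n,N\ge1$, all $A_1,\ldots,A_N\in\calW$, and all bounded analytic matrix-valued functions $F_1,\ldots,F_N$ on $\Omega$ of compatible sizes.
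\end{theorem}

\begin{proof}
Let $c\ge2b$ and $S_j=H_c(A_j)^{1/2}$. By~\eqref{eq:H}, $S_j\phi(A_j)S_j^{-1}$ is a contraction, and its eigenvalues lie in $\D$. The matrix-valued von Neumann inequality~\cite{Paulsen}, applied to $F_j\circ\phi^{-1}$, gives
\[
 \|(I\otimes S_j)F_j(A_j)(I\otimes S_j^{-1})\|\le\|F_j\|_\Omega .
\]
Also by~\eqref{eq:H}, we have $\|S_N^{-1}\|\,\|S_1\|\le C\sqrt c$ and
\[
 \|S_{j+1}S_j^{-1}\|^2\le1+(c+1)\|H_c(A_{j+1})-H_c(A_j)\|.
\]
Multiplying these estimates, we obtain
\begin{multline}\label{eq:chain}
 \|F_N(A_N)\cdots F_1(A_1)\|\\
 \le C\sqrt c\,\exp\Big(c\sum_{j=1}^{N-1}\|H_c(A_{j+1})-H_c(A_j)\|\Big)\prod_{j=1}^N\|F_j\|_\Omega .
\end{multline}
It remains to choose $c$ with $\gamma_c\ge\gamma$, to apply~\eqref{eq:holder}, and to recall that $\calW$ is bounded.
\end{proof}

\section{Extension to smooth families of matrices}\label{sec:smooth}

For $0<s\le2$ and $M>0$, let $\mathcal C^s_M$ be the set of maps $A:[0,1]\to\calW$ such that, for all $t$ and $r$,
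\begin{align*}
 &\|A(t)-A(r)\|\le M|t-r|^s&&\text{if }s\le1,\\
 &\|A'(t)\|\le M,\quad\|A'(t)-A'(r)\|\le M|t-r|^{s-1}&&\text{if }s>1.
\end{align*}
Constants may now also depend on $s$ and $M$. Theorem~\ref{thm:main} only sees first differences and does not profit from $s>1$. The second differences in~\eqref{eq:concave} do.

\begin{theorem}\label{thm:curve}
Let $A\in\mathcal C^s_M$, $N\ge2$ and $0\le t_1\le\cdots\le t_N\le1$. For functions $F_j$ as in Theorem~\ref{thm:main},
\[
 \|F_N(A(t_N))\cdots F_1(A(t_1))\|\le\exp\big(CN^{1-s/2}\log^3N\big)\prod_{j=1}^N\|F_j\|_\Omega ,
\]
where $C=C(\Omega,s,M)$.
\end{theorem}

\begin{proof}
Replacing $A(t)$ by $A(\sin^2t)$, we may assume that $A$ is defined on $\R$ with the same regularity, and that the $t_j$ lie in $[0,\pi/2]$. Set $c=3b\log N\ge2b$ and $\alpha=s\gamma_c$, so that
\[
 b/c\le1-\alpha\le1-s/2+b/c .
\]
For a unit vector $w$, consider the bounded function $g(t)=w^*X_c(A(t))w$. Apply~\eqref{eq:concave} at the points $t$, $t+\tau$, $t+2\tau$, for which $\eta\le C|\tau|^s$. For all real $t$ and $\tau$, this gives
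\[
 g(t)-g(t+\tau)\le\tfrac12\big(g(t)-g(t+2\tau)\big)+Cc|\tau|^\alpha .
\]
Iterating,
\[
 g(t)-g(t+\tau)\le Cc|\tau|^\alpha\sum_{k\ge0}2^{-k(1-\alpha)}\le Cc^2|\tau|^\alpha .
\]
As $\tau$ may have either sign, $\|H_c(A(t))-H_c(A(r))\|\le Cc^2|t-r|^\alpha$. By H\"older's inequality and $N^{b/c}=e^{1/3}$,
\[
 \sum_j|t_{j+1}-t_j|^\alpha\le CN^{1-\alpha}\le CN^{1-s/2}.
\]
The claim follows from~\eqref{eq:chain}.
\end{proof}

In a time-stepping method, the size of each factor is tied to the time step. To express this, fix an open set $\calU\supset\overline\Omega$. We call a scalar function $f$, analytic on $\calU$, a \emph{step of size} $\lambda\in(0,1]$ if
\begin{equation}\label{eq:step}
 \|f\|_\Omega\le1,\qquad 1-|f(z_0)|\ge\lambda/M,\qquad \|f-f(z_0)\|_{\calU}\le M\lambda .
\end{equation}
Every nonconstant $f$ that is analytic near $\overline\Omega$ and satisfies $\|f\|_\Omega\le1$ is a step of size $1$, for suitable $\calU$ and $M$. From now on, constants may depend on $\calU$ as well.

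The second inequality in~\eqref{eq:H} says that $T$ dissipates energy wherever $H$ differs from $I$. The next lemma transfers this property to all steps at once.

\begin{lemma}\label{lem:P}
There are $\kappa=\kappa(\Omega,\calU,M)>0$ and a continuous map $A\mapsto P(A)$ on $\calW$, with $C^{-1}I\le P(A)\le CI$, that have the following property. If $f$ is a step of size $\lambda$, then $P=P(A)$, $Z=P-I$ and $G=f(A)$ satisfy
\[
 G^*PG+\kappa\lambda\,G^*Z^2G\le P .
\]
\end{lemma}

\begin{proof}
Fix $c=2b$ and let $D=H-T^*HT$. Let $a_k$ be proportional to $(k+1)^{-4}$, with $\sum_{k\ge0}a_k=1$. Define
\[
 P=\sum_{k\ge0}a_kT^{*k}HT^k,\qquad Q=P-T^*PT=\sum_{k\ge0}a_kT^{*k}DT^k\ge0 .
\]
Then $a_0H\le P\le H$, and $P$ is continuous in $A$ by Theorem~\ref{thm:holder}. Write $|x|_P^2=x^*Px$ and $|x|_Q^2=x^*Qx$. Since $a_i\le(k+1)^4a_{i+k}$,
\begin{equation}\label{eq:Qpowers}
 |T^kx|_Q\le(k+1)^2|x|_Q .
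\end{equation}
Next, $H-P=\sum_ia_i'T^{*i}DT^i$ with $a_i'=\sum_{k>i}a_k\le C(i+1)^{-3}$. As $\sum_i(a_i')^2/a_i<\infty$, the Cauchy--Schwarz inequality gives
\[
 \|(H-P)x\|\le C\sum_ia_i'\|D^{1/2}T^ix\|\le C|x|_Q .
\]
By~\eqref{eq:H} we also have $\|(H-I)x\|\le C|x|_Q$. Therefore
\begin{equation}\label{eq:ZQ}
 \|Zx\|\le C|x|_Q .
\end{equation}

Let $g=f\circ\phi^{-1}$ and $a=g(0)$. By the Schwarz lemma, $(g-a)/(1-\bar ag)=zq(z)$ with $\|q\|_\D\le1$. By von Neumann's inequality, $q(T)$ is a contraction for $|\cdot|_P$. With $y=(1-|a|^2)^{-1/2}(I-\bar aG)x$, it follows that
\begin{equation}\label{eq:schwarz}
 |x|_P^2-|Gx|_P^2=\frac{|x-\bar aGx|_P^2-|Gx-ax|_P^2}{1-|a|^2}=|y|_P^2-|q(T)Ty|_P^2\ge|y|_Q^2 .
\end{equation}
On the other hand, $Gx=(1-|a|^2)^{-1/2}(g/p)(T)y$, where
\[
 p=\frac{1-\bar ag}{1-|a|^2}=1-\bar a\,\frac{g-a}{1-|a|^2}.
\]
We have $|p|\ge1/2$ on $\overline\D$. By~\eqref{eq:step} and Cauchy's estimates, $g$ and $p$ are bounded by $C$ in $C^4(\overline\D)$. The $k$th Taylor coefficient of $g/p$ is thus at most $C(k+1)^{-4}$ in modulus. By~\eqref{eq:Qpowers} and~\eqref{eq:step}, this implies $|Gx|_Q\le C\lambda^{-1/2}|y|_Q$. Together with~\eqref{eq:ZQ} and~\eqref{eq:schwarz}, this proves the lemma.
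\end{proof}

\begin{theorem}\label{thm:steps}
Let $A\in\mathcal C^s_M$ and $0<h\le1$. For $j=1,\ldots,N$, let $f_j$ be a step of size $\lambda_j$, and let $t_1,\ldots,t_{N+1}\in[0,1]$ satisfy $t_{j+1}=t_j+\lambda_jh$. Then
\[
 \|f_N(A(t_N))\cdots f_1(A(t_1))\|\le\exp\big(Ch^{-(2-s)/(2+s)}\big),
\]
where $C=C(\Omega,\calU,s,M)$. In particular, for $s=2$ the bound is independent of $n$, $N$ and $h$.
\end{theorem}

\begin{proof}
Extend $A$ continuously to $\R$ by constants, and put $P(r)=P(A(r))$, $Z(r)=P(r)-I$. Let $\tau=h^{2/(2+s)}$, so that $h\le\tau\le1$ and $h^2/\tau^2=\tau^s$. Choose a real, even $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$, and define
\[
 \chi_j(r)=\tau^{-1/2}\chi\Big(\frac{r-t_j}\tau\Big),\qquad P_j=\int\chi_j(r)^2P(r)\dd r .
\]
Then $C^{-1}I\le P_j\le CI$.

Fix $j$ and a unit vector $x$. Write $\xi(r)=f_j(A(r))x$ and $\xi=\xi(t_j)$. We will compare $\xi^*P_{j+1}\xi$ with $x^*P_jx$. By~\eqref{eq:step} and Cauchy's formula on a fixed contour around $\overline\Omega$, the first two derivatives of $B\mapsto f_j(B)$ are bounded by $C\lambda_j$ on $\calW$. Hence $\xi(r)$ and $\|\xi(r)\|^2$ have regularity $s$ on $[0,1]$, with constant $C\lambda_j$. In particular, $e(r)=\xi(r)-\xi$ satisfies
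\[
 \|e(r)\|^2\le C\lambda_j^2\tau^{2\min\{s,1\}}\le C\lambda_j^2\tau^s\qquad\text{for }|r-t_j|\le\tau .
\]
For such $r$, the decomposition $P=I+Z$ gives
\[
 \xi^*P(r)\xi\le\xi(r)^*P(r)\xi(r)+\|\xi\|^2-\|\xi(r)\|^2+2\|Z(r)\xi\|\,\|e(r)\|+C\|e(r)\|^2 .
\]
Apply Lemma~\ref{lem:P} to the first term on the right, and use $\|Z(r)\xi(r)\|^2\ge\frac12\|Z(r)\xi\|^2-C\|e(r)\|^2$. By Young's inequality,
\begin{equation}\label{eq:frozen}
 \xi^*P(r)\xi+\frac{\kappa\lambda_j}4\|Z(r)\xi\|^2\le x^*P(r)x+\|\xi\|^2-\|\xi(r)\|^2+C\lambda_j\tau^s .
\end{equation}

Let $\eps_j=\tau$ if $s>1$ and $t_j\notin[\tau,1-\tau]$, and let $\eps_j=\tau^s$ otherwise. Then
\begin{equation}\label{eq:average}
 \Big|\int\chi_j(r)^2\big(\|\xi\|^2-\|\xi(r)\|^2\big)\dd r\Big|\le C\lambda_j\eps_j .
\end{equation}
Indeed, for $s>1$ and $t_j\in[\tau,1-\tau]$, the linear term in the Taylor expansion of $\|\xi(r)\|^2$ integrates to zero because $\chi$ is even. The other cases follow from the H\"older or Lipschitz bound.

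Finally, $d=\chi_{j+1}-\chi_j$ satisfies $\int d^2\le C\lambda_j^2h^2/\tau^2=C\lambda_j^2\tau^s$. Since $\chi_j^2$ and $\chi_{j+1}^2$ have the same integral,
\begin{align}
 \xi^*(P_{j+1}-P_j)\xi&=\int(2\chi_jd+d^2)\,\xi^*Z(r)\xi\dd r\notag\\
 &\le\frac{\kappa\lambda_j}4\int\chi_j^2\|Z(r)\xi\|^2\dd r+C\lambda_j\tau^s .\label{eq:shift}
\end{align}
Integrate~\eqref{eq:frozen} against $\chi_j^2$, use~\eqref{eq:average}, and add~\eqref{eq:shift}. The terms containing $Z$ cancel, and we obtain
\[
 f_j(A(t_j))^*P_{j+1}f_j(A(t_j))\le(1+C\lambda_j\eps_j)P_j .
\]
The product is therefore bounded by $C\exp(C\sum_j\lambda_j\eps_j)$. All the $\lambda_j$ add up to at most $1/h$, and those with $t_j\notin[\tau,1-\tau]$ add up to at most $3\tau/h$. Thus
\[
 \sum_j\lambda_j\eps_j\le\frac{\tau^s+3\tau^2}h\le4h^{-(2-s)/(2+s)}.\qedhere
\]
\end{proof}

\section{Sharpness of the norm estimates}\label{sec:lower}

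Suppose that $\Omega$ lies in the left half-plane, that $0\in\partial\Omega$, and that $f$ is analytic near $\overline\Omega$ with
\begin{equation}\label{eq:contact}
 \|f\|_\Omega\le1,\qquad f(z)=\exp\big(z-\mu z^2+O(z^3)\big),\qquad \re\mu>0 .
\end{equation}
Geometrically, $\Omega$ touches the curve $|f|=1$ at a point where this curve has positive curvature. After an affine change of variable, every $\Omega$ is in this position, with $f(z)=1+z$ and $\mu=1/2$. It suffices to map the smallest disc containing $\Omega$ onto $\{|1+z|<1\}$, sending a point of contact to $0$. The following lower bounds therefore apply to every $\Omega$.

\begin{proposition}\label{prop:lower}
Assume~\eqref{eq:contact} and let $n=2$. Then~\eqref{eq:main} fails for every $\gamma>1/2$. Moreover, for $0<s<2$ there are $\kappa,M>0$ such that the following holds for all large $N$, with $t_j=(j-1)/N$.
\begin{enumerate}
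\item[(a)] For some $A\in\mathcal C^s_M$ and some integer $m\ge1$,
\[
 \|f(A(t_N))^m\cdots f(A(t_1))^m\|\ge\exp\big(\kappa N^{1-s/2}\big).
\]
\item[(b)] For some $A\in\mathcal C^s_M$,
\[
 \|f(A(t_N))\cdots f(A(t_1))\|\ge\exp\big(\kappa N^{(2-s)/(2+s)}\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
As its boundary is smooth, $\Omega$ contains a disc $\{|z+\rho|<\rho\}$. For small $\eps>0$, set $k_1=\frac12\re\mu$, $k_2=k_1+2/\rho$, and
\[
 \Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \Gamma=\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix},\qquad B=\ii\eps\Sigma-\eps^2\Gamma .
\]
For a unit vector $x$, the number $z=x^*Bx$ satisfies $|\im z|\le2\eps|x_2|$ and $\re z=-\eps^2(k_1+2|x_2|^2/\rho)$. Hence $|z|^2+2\rho\re z\le k_2^2\eps^4-2\rho k_1\eps^2<0$, which shows that $B\in\calW$.

Let $m\eps\le1$ and $U=\exp(\ii m\eps\Sigma)$. Since $B^2=-\eps^2I+O(\eps^3)$, Duhamel's formula gives
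\[
 f(B)^m=\exp\big(\ii m\eps\Sigma+m\eps^2(\mu I-\Gamma)+O(m\eps^3)\big)=UY,
\]
where $Y=I+m\eps^2\big(\mu I-\Gamma+O(m\eps)\big)$. By Gershgorin's theorem there is $\theta\in(0,1]$ such that, whenever $m\eps\le\theta$, the matrix $Y$ has an eigenvalue with real part at least $1+k_1m\eps^2/2$.

Define $A(t)=e^{\ii\omega t\Sigma}Be^{-\ii\omega t\Sigma}\in\calW$ with $\omega=Nm\eps$. Then $A(t_j)=U^{j-1}BU^{1-j}$, and so
\begin{equation}\label{eq:lower}
 \|f(A(t_N))^m\cdots f(A(t_1))^m\|=\|U^NY^N\|\ge(1+k_1m\eps^2/2)^N .
\end{equation}
Only the term $\eps^2\Gamma$ is affected by the conjugation. Thus $\|A(t)-A(r)\|\le C\eps^2$, and for $\omega\ge1$ the family has regularity $s$ with constant $C\eps^2\omega^s$.

Take $m=\lfloor\theta/\eps\rfloor$. Comparing~\eqref{eq:lower} with~\eqref{eq:main} as $N\to\infty$ gives $\eps\le C\eps^{2\gamma}$ for all small $\eps$, which forces $\gamma\le1/2$. The same $m$ with $\eps=N^{-s/2}$ gives (a). The choice $m=1$, $\eps=N^{-s/(2+s)}$ gives (b).
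\end{proof}

For $s=2$, one might expect a constant bound in Theorem~\ref{thm:curve} too. The next example rules this out.

\begin{proposition}\label{prop:shift}
Let $\Omega=\D$, $N\ge2$ and $t_j=(j-1)/N$. There are a dimension $n$, a family $A\in\mathcal C^2_1$ that is a quadratic polynomial in $t$, and integers $m_j\ge1$ such that
\[
 \|A(t_N)^{m_N}\cdots A(t_1)^{m_1}\|\ge N^{1/256}.
\]
\end{proposition}

\begin{proof}
We take a weighted shift along a path consisting of $N-1$ consecutive blocks, each with $2N$ edges. Within block $j$, label the vertices $-N,\ldots,N$ and the edges $k=-N,\ldots,-1,1,\ldots,N$, both in the direction of the shift. Edge $k$ gets the positive weight
\[
 1+\frac\xi k-32\xi^2,\qquad \xi=\frac1{32}\Big(t-\frac{t_j+t_{j+1}}2\Big).
\]
Clearly $\|A'\|\le1$ and $\|A''\|\le1$ on $[0,1]$.

To show $W(A(t))\subset\overline\D$, it suffices to check $x^*A(t)x\le\|x\|^2$ for vectors with nonnegative entries. Consider one block. Let $p_k$ be the product of the two entries of $x$ on edge $k$, and set
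\[
 q=\frac12\sum_{i=-N}^{N-1}(x_i^2+x_{i+1}^2),\qquad d=\sum_{i=-N}^{N-1}(x_{i+1}-x_i)^2 .
\]
Then $\sum_kp_k=q-d/2$. With $o_k=x_k-x_{-k}$, we have $p_k-p_{-k}=o_kx_{k-1}+o_{k-1}x_{-k}$ for $k\ge1$. Since $o_0=0$, Hardy's inequality gives $\sum_{k=1}^N(o_k/k)^2\le8d$. By the Cauchy--Schwarz inequality,
\[
 \Big|\xi\sum_kp_k/k\Big|\le|\xi|\sqrt{16d}\sqrt{2q}\le d/4+32\xi^2q .
\]
The contribution of the block to $x^*A(t)x$ is therefore at most
\[
 (1-32\xi^2)(q-d/2)+d/4+32\xi^2q\le q .
\]
The values $q$ of all blocks add up to at most $\|x\|^2$, as required.

Now let $m_1=m_N=N$ and $m_j=2N$ otherwise. The first basis vector then crosses the first half of block $j$ at time $t_j$ and the second half at time $t_{j+1}$. On edge $k$ it meets the weight
\[
 1+\frac1{64N|k|}-\frac1{128N^2}\ge1+\frac1{128N|k|}\ge\exp\Big(\frac1{256N|k|}\Big).
\]
The product of all these weights exceeds $N^{1/256}$. Multiplying $A$ by a number slightly less than $1$ moves the numerical ranges into $\D$ and preserves the bound.
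\end{proof}

Finally, some smoothness of $\partial\Omega$ is necessary. Let $\Omega$ be a convex polygon that coincides near $0$ with the sector $|\arg z|<\vartheta$, where $\vartheta<\pi/2$. We use the standard $2\times2$ example for sectors; see~\cite{CD}. Choose $4\vartheta/\pi<\beta<2\sin\vartheta$ and put
\[
 B=\eps\begin{bmatrix}1&\beta\\0&1\end{bmatrix},\qquad f(z)=\frac{(z/\eps)^p-1}{(z/\eps)^p+1},\qquad p=\frac\pi{2\vartheta}.
\]
For small $\eps$, we have $W(B)=W(B^*)\subset\Omega$ and $\|f\|_\Omega\le1$. Moreover, $f(B)=\frac{p\beta}2\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $f(B^*)=f(B)^*$. If $A_j$ alternates between $B$ and $B^*$, then $\|A_{j+1}-A_j\|=\eps\beta$, whereas the product has norm $(p\beta/2)^N$. Since $p\beta/2>1$ does not depend on $\eps$, the inequality~\eqref{eq:main} fails for every $\gamma>0$.

\section{Application to the stability of Runge--Kutta methods}\label{sec:rk}

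Consider the system $u'=L(t)u$ in $\C^n$ for $t\in[0,1]$. We discretize it by a consistent explicit Runge--Kutta method with nodes in $[0,1]$ and stability polynomial $R(z)=1+z+O(z^2)$. In the method of lines, $n$ and $\|L\|$ grow as the mesh is refined, while the CFL condition keeps $hL$ bounded. The assumptions are therefore made on $hL$.

\begin{corollary}\label{cor:rk}
Let $\Omega$ be a bounded convex domain with $C^\infty$ boundary such that $0\in\partial\Omega$ and $\|R\|_\Omega\le1$. Let $0<h\le1$ and assume that, for all $t,r\in[0,1]$,
\[
 W(hL(t))\subset\overline\Omega,\qquad \|hL'(t)\|\le M,\qquad \|hL'(t)-hL'(r)\|\le M|t-r| .
\]
On any grid $0=t_1<\cdots<t_{N+1}\le1$ with steps at most $h$, the numerical solution satisfies
\[
 \|u_j\|\le C\|u_1\|,\qquad j=1,\ldots,N+1 .
\]
The constant $C$ depends only on the method, $\Omega$ and $M$.
\end{corollary}

\begin{proof}
Put $A=hL$. Replacing $A$ by $(1-\delta)A+\delta z_0I$ and letting $\delta\to0$, we may assume that $A(t)\in\calW$.

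We claim that $z\mapsto R(\lambda z)$ is a step of size $\lambda$, with constants independent of $\lambda\in(0,1]$. By convexity $\lambda\Omega\subset\Omega$, which gives the first condition in~\eqref{eq:step}. The third holds on any bounded $\calU$. For the second, note that $|R(\lambda z)|=1+\lambda\re z+O(\lambda^2)$. Hence $\re z\le0$ on the open set $\Omega$, and so $\re z_0<0$. The continuous function $(1-|R(\lambda z_0)|)/\lambda$ is positive on $(0,1]$ by the maximum principle, and it tends to $-\re z_0>0$ as $\lambda\to0$. This proves the claim.

Let $\lambda_j=(t_{j+1}-t_j)/h$ and $G_j=R(\lambda_jA(t_j))$. Theorem~\ref{thm:steps} with $s=2$ gives $\|G_k\cdots G_i\|\le C$ for all $i\le k$. One step of the method multiplies $u_j$ by a fixed noncommutative polynomial in the matrices $\lambda_jA(t)$ at the stage times. This polynomial reduces to $G_j$ when all stage times are replaced by $t_j$. Hence $u_{j+1}=(G_j+E_j)u_j$ with $\|E_j\|\le C(t_{j+1}-t_j)$. Variation of constants gives
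\[
 \|u_{k+1}\|\le C\|u_1\|+C\sum_{j\le k}(t_{j+1}-t_j)\|u_j\|,
\]
and the discrete Gronwall inequality completes the proof.
\end{proof}

The regularity assumption cannot be lowered in general. Take Euler's method, $\Omega=\{|1+z|<1\}$, $h=1/N$ and $L=A/h$, with $A$ the $2\times2$ family from Proposition~\ref{prop:lower}(b). The differential equation is contractive, the powers of every frozen step are bounded by $K$, and $hL$ belongs to $\mathcal C^s_M$ uniformly in $h$. Nevertheless, the numerical solution can grow by the factor $\exp(\kappa h^{-(2-s)/(2+s)})$, for every $s<2$. For Lipschitz coefficients this factor is $\exp(\kappa h^{-1/3})$.

\end{document}
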